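# Cross-validated bandwidths for dense-sparse functional data: Uniform confidence bands break down at Brownian roughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central limit theorems for smoothed means of curves are proved for deterministic bandwidths, but applied with bandwidths chosen by cross-validation. We give necessary and sufficient conditions for this to be legitimate, for the residual-based estimator of a difference of two mean functions and, as a special case, for a single mean function. The answer depends on how concentrated the bias is. Suppose it is of order $h^a$ and concentrated at finitely many points. This happens at a kink, and for typical smooth functions whenever the local polynomial has even degree. For one sample and the usual smoothers, the limit theorem then holds if and only if the curves are smoother than Brownian motion and the number of design points is of larger order than $n^{1/a}$, the square of the usual requirement. For rougher curves the coverage of uniform bands tends to zero. At Brownian roughness it tends to an explicit limit below the nominal level, which does not depend on the size of the kink. With two samples there is a second transition, governed by the ratio of the sample sizes. We also show that averaging root mean squared errors over the folds invalidates the bands in cases where averaging squared errors does not.

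**Keywords:** bandwidth selection, cross-validation, functional central limit theorem, two-sample problem, uniform confidence bands

## 1 Introduction

Uniform confidence bands for the mean of discretely observed curves are commonly computed with a cross-validated bandwidth. In ordinary nonparametric regression this would be a familiar mistake, since the selected bandwidth balances bias and standard deviation. For curves there is reason to hope that it is harmless. The variance is of order $1/n$ for every bandwidth, so minimizing the prediction error makes the integrated squared bias $o(1/n)$. We ask whether this is enough.

Limit theorems in $C[0,1]$ are due to Degras (2011) and Berger et al. (2023) for one sample. Wilk and Holzmann (2026) prove one for the difference of two mean functions, using the two-step construction of Cai et al. (2024). They leave data-driven bandwidths to simulations. Degras (2011, Section 3, Remark 5) observes that a random bandwidth may be used if it has the order of an admissible deterministic sequence, and suggests cross-validation for his local linear estimator. Leaving out whole curves was proposed by Rice and Silverman (1991), and Hart and Wehrly (1993) proved it asymptotically optimal for estimation from continuously observed Gaussian curves.

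Several ingredients of our analysis are known separately. Hart and Wehrly (1986) and Benhenni and Degras (2011) derive a second-order variance term of size $h/n$ for curves of Brownian type. The boundary bias of local polynomials of even degree is classical (Fan and Gijbels, 1996), and van Es (1992) studies cross-validation for densities with kinks. To our knowledge, it has not been determined when the functional limit theorem survives cross-validation, nor what replaces it otherwise.

Our contributions are the following. We expand the $K$-fold and leave-one-curve-out criteria to second order, for noisy and possibly non-Gaussian curves of any roughness $H\in(0,1)$, boundary effects included. From this we obtain a necessary and sufficient condition for the limit theorem (Theorem 3) and the limiting coverage at the threshold (Theorem 5). Finally, we find the limit distribution under a criterion that averages root mean squared errors (Theorem 8). In all the failures we exhibit, a deterministic bandwidth would give a valid band.

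Section 2 illustrates the results in an example. Section 3 contains the setting and the main theorems. Section 4 treats the criterion and the simulation design of Wilk and Holzmann (2026), and Section 5 concludes. Appendix A concerns the kernel constants. The remaining proofs are in the supplement.

## 2 An example with an analytic mean function

Consider one sample of $n$ curves with mean $e^t$, observed with errors at $p$ equidistant points. Let the centered curves be fractional Brownian motions of Hurst index $H$, started from an independent standard normal variable. We use the local quadratic estimator with the Epanechnikov kernel. If $n^{1/6+\eta}\le p\le n^{1/\eta}$ for some $\eta>0$, the bandwidth $(\log n)^2/p$ gives a band of asymptotic level $1-\tau$. With the cross-validated bandwidth, Theorems 3 and 5 give the following limits for the coverage.

| | $p/n^{1/3}\to0$ | $p/n^{1/3}\to c\in(0,\infty)$ | $p/n^{1/3}\to\infty$ |
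|---|---|---|---|
| $H>1/2$ | $0$ | below $1-\tau$ | $1-\tau$ |
| $H=1/2$ | $0$ | below $1-\tau$ | below $1-\tau$ |
| $H<1/2$ | $0$ | $0$ | $0$ |

For the local cubic estimator, all nine entries equal $1-\tau$.

Informally, the bias of the local quadratic fit is of order $h^3$ on two boundary strips of width $h$, so it costs only $h^7$ in prediction error. Smoothing saves variance of order $h^{2H}/n$. When the two balance, the standardized bias $\sqrt n\,h^3$ is of order $h^{H-1/2}$. Balancing $h^7$ against the contribution $1/(nph)$ of the errors gives the threshold $n^{1/3}$.

## 3 Cross-validation in dense-sparse two-sample problems

The sparse sample is

$$Y^{[s]}_{i,j}=\mu^{[s]}(t_j)+Z^{[s]}_i(t_j)+\epsilon_{i,j},\qquad t_j=\frac{j-1/2}{p},\qquad i\le n,\ j\le p .$$

The dense sample is independent of it and consists of $m$ curves $\mu^{[d]}+Z^{[d]}_k$, observed with errors at $p_d$ points. It enters only through an estimator $\hat\mu^{[d]}$. We estimate $\delta=\mu^{[s]}-\mu^{[d]}$, and assume $n/m\to\lambda\in[0,\infty)$. The one-sample problem is the case $\mu^{[d]}=\hat\mu^{[d]}=0$, $Z^{[d]}=0$, $\lambda=0$.

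**Assumption 1 (Processes and errors).** The errors $\epsilon_{i,j}$ are independent of the processes and i.i.d., with a fixed centered sub-Gaussian law of variance $\sigma_\epsilon^2>0$. Within each sample the processes are i.i.d. and centered. There is $H\in(0,1)$ such that each $Z\in\{Z^{[s]},Z^{[d]}\}$, with covariance kernel $\Gamma$, satisfies:

- (a) $|Z(t)-Z(u)|\le \Xi|t-u|^\beta$ for some $\beta>0$ and some $\Xi$ with $\mathbb E\,\Xi^2<\infty$;
- (b) $\mathbb EZ(0)^4<\infty$ and $\mathbb E(Z(t)-Z(u))^4\le C|t-u|^{4H}$;
- (c) $\mathbb E(Z(t)-Z(u))^2=(\varsigma(t)+o(1))|t-u|^{2H}$ uniformly as $|t-u|\to0$, with $\varsigma\ge0$ continuous;
- (d) $\Gamma$ is $C^2$ off the diagonal of $(0,1)^2$, and $|\partial_t\partial_u\Gamma(t,u)|\le C|t-u|^{2H-2}$.

Condition (d) goes back to Gladyshev (1961). The assumption covers fractional Brownian motion and, with $H=1/2$, the Ornstein–Uhlenbeck process. Gaussian processes with $\Gamma\in C^2([0,1]^2)$ satisfy it for every $H<1$, with $\varsigma=0$. We write $\bar\varsigma=\int_0^1\varsigma$, with superscripts for the two samples.

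By (a), (b) and the central limit theorem of Jain and Marcus (1975), normalized sums of either process converge weakly in $C[0,1]$. In particular,

$$G_n:=\sqrt n\,\big(\bar Z^{[s]}-\bar Z^{[d]}\big)\xrightarrow{D}G\sim\mathcal G\big(0,\Gamma^{[s]}+\lambda\Gamma^{[d]}\big).$$

### 3.1 The estimator and its bias

Let $w_j(t;h)$ be the local polynomial weights of degree $r\ge0$ for a kernel $\mathcal K$ that is even, Lipschitz on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere. Let $L$ be the equivalent kernel, see Section S1. For $x,y\in\mathbb R^p$ put

$$S_hx(t)=\sum_jw_j(t;h)x_j,\qquad \langle x,y\rangle=\frac1p\sum_jx_jy_j,\qquad \|x\|^2=\langle x,x\rangle .$$

In these expressions a function stands for its vector of values at the design points. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are those of $C[0,1]$ and $L_2[0,1]$.

With residuals $R_i=(Y^{[s]}_{i,j}-\hat\mu^{[d]}(t_j))_{j\le p}$, the estimator is $\hat\delta_h=S_h\bar R$. Split the $n$ curves into $K$ folds of equal size, where either $K\ge2$ is fixed or $K\to\infty$. The choice $K=n$ is allowed. Let $\bar R_k$ and $\bar R_{-k}$ be the averages inside and outside fold $k$. We let $\hat h$ minimize

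$$\mathrm{CV}(h)=\frac1K\sum_{k=1}^K\big\|\bar R_k-S_h\bar R_{-k}\big\|^2 \tag{1}$$

over a grid $\mathcal B_n$. The grid runs from $(\log n)^2/p$ to $1/\log n$, has $n^{o(1)}$ points, and the largest ratio of neighboring points tends to one.

The smoothing bias is $b_h=S_h\delta-\delta$.

**Assumption 2 (Bias and design).** The function $\delta$ is continuous. There are $a>0$ and $\chi\ge0$ with $s:=a+\chi>H$ such that

$$\|b_h\|_\infty\asymp h^a,\qquad \|b_h\|\asymp h^{s}\qquad\text{as } h\to0,\ ph\to\infty .$$

Further, $n^{1/(2a)+\eta}\le p\le n^{1/\eta}$ for some $\eta>0$.

The lower bound on $p$ ensures that the limit theorem holds for the smallest bandwidth in $\mathcal B_n$. The exponent $\chi$ measures how concentrated the bias is.

We call the bias *localized* at distinct points $z_1,\dots,z_J\in[0,1]$ if

$$\sup_{t\in[0,1]}\Big|h^{-a}b_h(t)-\sum_{j=1}^J\phi_j\Big(\frac{t-z_j}h\Big)\Big|\to0,\qquad \frac{\|b_h\|^2}{h^{2a+1}}\to B:=\sum_j\int\phi_j^2\in(0,\infty). \tag{2}$$

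Here the profiles $\phi_j$ are continuous and vanish at infinity. They are defined on $\mathbb R$, or on the appropriate half-line if $z_j\in\{0,1\}$. A localized bias has $\chi=1/2$.

**Proposition 1 (Bias exponents).** *Let $z\in(0,1)$, and let $f(x)=c_+\max(x,0)^a+c_-\max(-x,0)^a$ not be a polynomial.*

1. *If $r$ is odd and $\delta\in C^{r+1}[0,1]$ is not a polynomial of degree at most $r$, then $a=r+1$ and $\chi=0$.*
2. *If $r$ is even, $\delta\in C^{r+2}[0,1]$, and $\delta^{(r+1)}$ is nonzero at $0$ or at $1$, then the bias is localized at the endpoints, with $a=r+1$.*
3. *If $0<a<r+1/2$ and $\delta-f(\cdot-z)$ has a Lipschitz $r$-th derivative, then the bias is localized at $z$, with profile $L*f-f$.*
4. *If $r$ is odd, $r+1/2<a<r+1$ and $\delta=f(\cdot-z)$, then the exponents are $a$ and $\chi=r+1-a$.*

Thus every $\chi\in[0,1/2]$ occurs.

### 3.2 The selected bandwidth and asymptotic normality

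Put $\vartheta=\lim K/(K-1)$ and

$$v_H=\frac12\iint L(x)L(y)|x-y|^{2H}dx\,dy,\qquad u_H=\int L(x)|x|^{2H}dx-v_H,$$

$$\kappa=\vartheta\,v_H\,\bar\varsigma^{[s]}-\lambda\,u_H\,\bar\varsigma^{[d]},\qquad \nu=\vartheta\,\sigma_\epsilon^2\int L^2 .$$

We show in Appendix A that $u_H>0$, and that $v_H>0$ if $r\le1$, or if $r\le3$ and $\mathcal K$ is the Epanechnikov kernel. For these smoothers, $\kappa>0$ in the one-sample problem whenever $\bar\varsigma^{[s]}>0$.

The part of the criterion that depends on $h$ is made of three terms, whose sizes add up to

$$\rho(h)=h^{2s}+\frac{h^{2H}}n+\frac1{nph}.$$

They balance pairwise at

$$h_\epsilon=(np)^{-1/(2s+1)},\qquad h_Z=n^{-1/(2s-2H)},\qquad h_\circ=p^{-1/(2H+1)} .$$

Set $h_n=\max(h_\epsilon,h_Z)$ if $\kappa\ge0$, and $h_n=\min(h_\epsilon,h_\circ)$ if $\kappa<0$. Let $\rho_n=\rho(h_n)$.

**Assumption 3 (First step).** The error $e=\hat\mu^{[d]}-\mu^{[d]}-\bar Z^{[d]}$ satisfies $\|e\|_\infty=o_{\mathbb P}(n^{-1/2})$ and $\|e\|^2=o_{\mathbb P}(\rho_n)$.

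This is vacuous for one sample. For the linear smoothers of Wilk and Holzmann (2026) and $\mu^{[d]}$ of Hölder smoothness $\alpha$, the first condition holds under the assumptions of their Theorem 1. Also, $\mathbb E\|e\|^2\lesssim h_d^{2\alpha}+h_d^{2H}/m+1/(mp_dh_d)$. Both conditions therefore hold with $h_d=p_d^{-1/2}$ once $p_d$ is a large enough power of $n$. The sampling error $\bar Z^{[d]}$ is not assumed negligible.

**Proposition 2 (Expansion of the criterion).** *Under Assumptions 1–3, let*

$$\Psi(h)=\|b_h\|^2-\kappa\frac{h^{2H}}n+\frac\nu{nph}.$$

*There is a random variable $\mathrm{CV}_0$, not depending on $h$, such that*

$$\max_{h\in\mathcal B_n}\frac{|\mathrm{CV}(h)-\mathrm{CV}_0-\Psi(h)|}{\rho(h)+\rho_n}\xrightarrow{\mathbb P}0 .$$

**Theorem 3 (CLT: Cross-validated bandwidth).** *Impose Assumptions 1–3, and suppose that $H>\chi$ or $\kappa\ne0$. Then*

$$\sqrt n\,(\hat\delta_{\hat h}-\delta)\xrightarrow{D}G\qquad\text{in }C[0,1] \tag{3}$$

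*if and only if $nh_n^{2a}\to0$. Explicitly:*

1. *If $H>\chi$, then (3) holds if and only if $p\gg n^{(1+2\chi)/(2a)}$.*
2. *If $H\le\chi$ and $\kappa>0$, then (3) fails for every $p$.*
3. *If $H\le\chi$ and $\kappa<0$, then (3) holds if and only if $p\gg n^{(1+2H)/(2a)}$.*

*Whenever (3) fails, the sequence is not tight. If $nh_n^{2a}\to\infty$, then $\sqrt n\|\hat\delta_{\hat h}-\delta\|_\infty\to\infty$ in probability. This is always the case if $H<\chi$ and $\kappa>0$.*

**Remark 4 (The role of the dense sample).** The dense sample is not split in (1), so the criterion treats $\bar Z^{[d]}$ as part of the signal and tries to preserve its fine structure. This is the term $-\lambda u_H\bar\varsigma^{[d]}$ in $\kappa$. When it dominates, we pass from case 2 to case 3. A smaller dense sample can therefore restore a limit theorem that fails with a larger one. For local quadratic Epanechnikov weights, $H=1/2$ and $K=5$, the transition is at $\lambda\bar\varsigma^{[d]}/\bar\varsigma^{[s]}=34/19$.

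### 3.3 Coverage of studentized bands at the threshold

Suppose that $\sigma^2(t)=\operatorname{Var}G(t)$ is positive on $[0,1]$. Let $q$ be the $(1-\tau)$-quantile of $\|G/\sigma\|_\infty$. This variable has a continuous distribution function (Chernozhukov et al., 2014, Corollary 2.1). We consider any band

$$\hat\delta_{\hat h}(t)\pm\hat q\,\hat\sigma(t)/\sqrt n,\qquad t\in[0,1], \tag{4}$$

with $\hat q\hat\sigma\to q\sigma$ uniformly in probability. By Theorem 3, its coverage tends to $1-\tau$ if $nh_n^{2a}\to0$, and to zero if $nh_n^{2a}\to\infty$. For a localized bias, the next result treats the threshold between the two.

**Theorem 5 (Coverage at the threshold).** *Impose Assumptions 1–3 and (2). Let $H\ge1/2$ and $n^{1/a}/p\to\zeta\in[0,\infty)$. Put $\kappa_0=\kappa$ if $H=1/2$ and $\kappa_0=0$ otherwise, and suppose that $\zeta>0$ or $\kappa_0>0$. Let $x_*>0$ be the unique minimizer of*

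$$Bx^{2a+1}-\kappa_0x+\nu\zeta/x,\qquad x>0. \tag{5}$$

*Then $n^{1/(2a)}\hat h\to x_*$ in probability, and uniformly in $t$,*

$$\sqrt n\,(\hat\delta_{\hat h}-\delta)(t)=G_n(t)+x_*^a\sum_j\phi_j\Big(\frac{t-z_j}{\hat h}\Big)+o_{\mathbb P}(1). \tag{6}$$

*The coverage of (4) converges to $\mathbb P(M\le q)<1-\tau$, where*

$$M=\max\Big\{\|G/\sigma\|_\infty,\ \max_j\sup_x\frac{|G(z_j)+x_*^a\phi_j(x)|}{\sigma(z_j)}\Big\}.$$

**Remark 6 (The size of the kink is irrelevant).** If $H=1/2$, $\kappa>0$ and $p\gg n^{1/a}$, then

$$x_*^a\phi_j=\Big(\frac{\kappa}{2a+1}\Big)^{1/2}\frac{\phi_j}{\sqrt B}. \tag{7}$$

Multiplying $\delta$ by a positive constant leaves (7) unchanged: a weaker kink is compensated exactly by a larger bandwidth.

The limiting coverage can be arbitrarily small. For one sample with $\Gamma(t,u)=e^{-\theta|t-u|}$ and $v_{1/2}>0$, the height of (7) is proportional to $\sqrt\theta$, whereas $q=O(\sqrt{\log\theta})$ as $\theta\to\infty$.

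Since (2) gives $\int b_h=o(h^a)$, Theorem 5 also holds for the centered difference $\Delta=\delta-\int\delta$. One replaces $G$ by $G-\int G$, provided its variance is positive.

**Remark 7 (Repairs).** Divide $\hat h$ by a factor $\ell_n\to\infty$ with $\ell_n=n^{o(1)}$, and round to the grid. By Lemmas S2 and S3, this restores (3) in the setting of Theorem 5. If $H<\chi$ and $\kappa>0$, the coverage still tends to zero, because $nh_n^{2a}$ grows polynomially.

A repair that works in all cases is to fix $\varepsilon_n\to0$ and use the largest $h\le\hat h$ in $\mathcal B_n$ with $\sqrt n\|\hat\delta_h-\hat\delta_{\min\mathcal B_n}\|_\infty\le\varepsilon_n$. This estimator inherits (3) from the smallest bandwidth.

## 4 The criterion and the simulation design of Wilk and Holzmann

### 4.1 Averaging root mean squared errors

Wilk and Holzmann (2026, Section S3) take a square root before averaging over the folds. With one partition and no gap between training and test data, their criterion is

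$$\mathrm{CV}_1(h)=\frac1K\sum_{k=1}^K\big\|\bar R_k-S_h\bar R_{-k}\big\| .$$

Let $\hat h_1$ minimize it over $\mathcal B_n$. We consider case 1 of Proposition 1, in which criterion (1) gives valid bands for every $H$. Put $a=r+1$ and $\psi=\delta^{(a)}\int x^aL(x)\,dx/a!$.

**Theorem 8 (Root mean squared errors).** *Impose Assumptions 1–3 in case 1 of Proposition 1. Let $K\ge3$ be fixed, and suppose $\operatorname{Var}\int Z^{[s]}\psi>0$. Let $X_1,\dots,X_K$ be i.i.d. $\mathcal G(0,\Gamma^{[s]})$, independent of $G$, and put $N_k=K^{3/2}(X_k-\bar X)/(K-1)$. Let $y_*$ minimize*

$$F(y;N)=\frac1K\sum_{k=1}^K\big(\|N_k-y\psi\|_2^2+K\sigma_\epsilon^2\big)^{1/2}$$

*over $y\ge0$. Then $\mathbb P(y_*>0)=1/2$ and $\sqrt n\,\hat h_1^{\,a}\xrightarrow{D}y_*$. For every $\varepsilon\in(0,1/2)$,*

$$\sqrt n\,(\hat\delta_{\hat h_1}-\delta)\xrightarrow{D}G+y_*\psi\qquad\text{in }C[\varepsilon,1-\varepsilon].$$

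*The coverage of (4), computed with $\hat h_1$, has upper limit strictly below $1-\tau$.*

In (1), the cross terms between the bias and the fluctuations of the folds around their mean cancel exactly. The square root gives the folds unequal random weights, and the cancellation is lost.

### 4.2 The simulation design

Wilk and Holzmann (2026, Section 4.2.2) use Ornstein–Uhlenbeck curves, local quadratic weights and

$$\delta(t)=2-\sin\big(\pi(2t-1)\big)e^{-2|2t-1|}.$$

This is case 3 of Proposition 1 with $z=1/2$, $a=2$ and $f(x)=8\pi x|x|$. Hence $H=\chi=1/2$, and the example lies exactly on the threshold. For the Epanechnikov kernel the profile is

$$\phi(x)=\frac\pi2\,x\,(1-|x|)_+^4\,(x^2+4|x|+5).$$

Their parameters $K=5$, $\lambda=5/6$ and $\bar\varsigma^{[s]}=\bar\varsigma^{[d]}=16$ give $\kappa\approx0.98$. The spike (7) then has height about $0.55$, or $0.36$ asymptotic standard deviations for $\Delta(1/2)$.

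This is compatible with the mild undercoverage they report. It is only indicative, since their simulation uses serially dependent curves, bounded $p$, and a version of $\mathrm{CV}_1$ in both steps.

## 5 Conclusion and discussion

Cross-validation on curves undersmooths in the integrated sense. When smoothing reduces the variance, this carries over to the supremum norm only if the regularity $H$ of the curves exceeds the concentration $\chi$ of the bias. For uniform inference the results support three choices: an odd degree, squared errors in the criterion, and a safeguard as in Remark 7 when kinks are possible.

If $\delta$ is constant, then $b_h=0$ and every selector from $\mathcal B_n$ satisfies (3) by Lemma S2. The asymptotic level of the test for a constant difference is therefore unaffected.

Our results concern a fixed $\delta$, independent curves and an equidistant sparse design. They do not cover functional time series, criteria based on the maximum norm, or the case $H\le\chi$ with $\kappa=0$.

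## Appendix A. The kernel constants

Let $\hat L(\omega)=\int L(x)\cos(\omega x)\,dx$. Since $|x|^{2H}=2c_H\int(1-\cos\omega x)|\omega|^{-1-2H}d\omega$ for some $c_H>0$,

$$v_H=c_H\int\frac{1-\hat L(\omega)^2}{|\omega|^{1+2H}}\,d\omega,\qquad u_H=c_H\int\frac{(1-\hat L(\omega))^2}{|\omega|^{1+2H}}\,d\omega>0 .$$

For $r\le1$ we have $L\ge0$, so $v_H>0$.

For $r\in\{2,3\}$ and the Epanechnikov kernel, $L(x)=\frac{15}{32}(1-x^2)(3-7x^2)$ on $[-1,1]$. Its total variation is $45/16+15/14<4$, so $|\hat L(\omega)|<1$ for $|\omega|\ge4$. Its even moments give

$$1-\hat L(\omega)=\sum_{k\ge2}(-1)^k\frac{15(k-1)}{(2k+1)(2k+3)(2k+5)}\,\frac{\omega^{2k}}{(2k)!}.$$

For $0<|\omega|\le4$ the terms decrease in modulus, so $0<1-\hat L(\omega)<\omega^4/504<1$. Hence $v_H>0$ for every $H$. Direct integration gives $v_{1/2}=85/924$ and $u_{1/2}=475/7392$.

# Supplementary material

Throughout, $c$ and $C$ are positive constants not depending on $n$, $p$ or $h$. Deterministic $o(1)$ terms refer to $n\to\infty$, $h\to0$ and $ph\to\infty$, and are therefore uniform over $\mathcal B_n$.

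## S1 Properties of the weights

Let $U(x)=(1,x,\dots,x^r)^\top$ and $x_j=(t_j-t)/h$. The weights are

$$w_j(t;h)=\frac1{ph}U(0)^\top A_t^{-1}U(x_j)\mathcal K(x_j),\qquad A_t=\frac1{ph}\sum_j(UU^\top\mathcal K)(x_j).$$

For $D=[-1,1]\cap[-t/h,(1-t)/h]$ put

$$A_D=\int_DUU^\top\mathcal K,\qquad L_D=U(0)^\top A_D^{-1}U\,\mathcal K\,\mathbb 1_D,\qquad L=L_{[-1,1]}.$$

For $h\le1/2$ the interval $D$ contains $[0,1]$ or $[-1,0]$, so $A_D^{-1}$ is bounded. Since $UU^\top\mathcal K$ is Lipschitz, $A_t=A_D+O(1/(ph))$. This gives the following properties, uniformly in $t$.

- **(W1)** The weights reproduce polynomials of degree at most $r$, vanish for $|t_j-t|\ge h$, and are bounded by $C/(ph)$. Also, $\sum_j|w_j(t;h)-w_j(u;h)|\le C|t-u|/h$.
- **(W2)** We have $ph\,w_j(t;h)=L_D(x_j)+O(1/(ph))$. Hence $\sum_jw_j(t;h)g(x_j)=\int L_Dg+o(1)$, uniformly over bounded equicontinuous families of functions $g$ on $[-1,1]$.
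- **(W3)** Call $i$ *inner* if $t_i\in[h,1-h]$. For inner $i$, the weight $w_j(t_i;h)$ depends on $i$ and $j$ only through $|i-j|$.

Let $S$ be the matrix with entries $S_{ij}=w_j(t_i;h)$, and let $T=I-S$. The absolute row and column sums of $S$ are bounded, and so are the operator norms of $S$ and $T$. By (W2),

$$\operatorname{tr}S^\top S=\Big(\int L^2+o(1)\Big)\big/h. \tag{S.1}$$

## S2 Proofs

### S2.1 Auxiliary results

Put $\gamma=1-H$.

**Lemma S1 (Moments).** *Let $Z,Z'$ be independent copies of a process as in Assumption 1. Then*

1. $\mathbb E\|TZ\|^4+\mathbb E\langle Z,TZ\rangle^2\le Ch^{4H}$;
2. $\mathbb E\langle TZ,TZ'\rangle^2+\mathbb E\langle Z,TZ'\rangle^2\le Ch^{4H+\gamma}$;
3. $\mathbb E\|T^\top Z\|^2\le C(h^{2H}+h)$;
4. $\mathbb E\|TZ\|^2=(u_H\bar\varsigma+o(1))h^{2H}$ *and* $\mathbb E(\|SZ\|^2-\|Z\|^2)=-(v_H\bar\varsigma+o(1))h^{2H}$;
5. $\mathbb E\langle x,TZ\rangle^2\le Ch^{2H+\gamma/2}\|x\|^2$ *for every* $x\in\mathbb R^p$.

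*Proof.* Write $Z_{ij}=Z(t_i)-Z(t_j)$, so that $(TZ)_i=\sum_jS_{ij}Z_{ij}$. Let $\tilde S_{ij}=S_{ij}$ if both indices are inner, and $\tilde S_{ij}=0$ otherwise. Then $\tilde S$ is symmetric, and $p^{-1}\sum_{i,j}|S_{ij}-\tilde S_{ij}|\le Ch$. Symmetrizing,

$$\langle Z,TZ'\rangle=\frac1{2p}\sum_{i,j}\tilde S_{ij}Z_{ij}Z'_{ij}+\frac1p\sum_{i,j}(S-\tilde S)_{ij}Z(t_i)Z'_{ij}. \tag{S.2}$$

By Assumption 1(b), the last sum has root mean square $O(h^{1+H})=O(h^{2H+\gamma})$. The identity and this bound also hold with $Z'=Z$.

*Ad 1.* Apply Minkowski's inequality and Assumption 1(b) to $(TZ)_i$ and to (S.2).

*Ad 2.* If $|t_i-t_j|\le h$ and $|t_k-t_l|\le h$, then

$$|\mathbb EZ_{ij}Z_{kl}|\le Ch^{2H}\min\big\{1,(h/|t_i-t_k|)^{2\gamma}\big\}.$$

For $|t_i-t_k|\ge4h$ this follows by integrating the mixed derivative in (d) over a rectangle. Otherwise it follows from the Cauchy–Schwarz inequality.

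Both $\langle TZ,TZ'\rangle$ and the first sum in (S.2) have the form $p^{-1}\sum_i\xi_i$. Here $\xi_i$ is a linear combination of products $Z_{ij}Z'_{il}$ with $t_j,t_l$ within $h$ of $t_i$, and its coefficients have bounded absolute sum. By independence,

$$|\mathbb E\xi_i\xi_k|\le Ch^{4H}\min\big\{1,(h/|t_i-t_k|)^{\gamma}\big\}.$$

Since $\gamma<1$ and $1/p\le h$, the average over $i,k$ is $O(h^{4H+\gamma})$.

*Ad 3.* By (W3), $(T^\top Z)_i=(TZ)_i$ if $t_i\in[2h,1-2h]$. The other $O(ph)$ coordinates have bounded second moments.

*Ad 4.* Let $d_{ij}=\mathbb EZ_{ij}^2$. For inner $i$, polarization, Assumption 1(c) and (W2) give

$$\mathbb E(TZ)_i^2=\sum_jS_{ij}d_{ij}-\frac12\sum_{j,l}S_{ij}S_{il}d_{jl}=\big(u_H\varsigma(t_i)+o(1)\big)h^{2H}.$$

The other rows contribute $O(h^{2H+1})$ to the average, which proves the first formula. Likewise, (S.2) gives $2\,\mathbb E\langle Z,TZ\rangle=((u_H+v_H)\bar\varsigma+o(1))h^{2H}$. Now use $\|SZ\|^2-\|Z\|^2=\|TZ\|^2-2\langle Z,TZ\rangle$.

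*Ad 5.* The covariance operator of $TZ$ with respect to $\langle\cdot,\cdot\rangle$ has squared Hilbert–Schmidt norm $\mathbb E\langle TZ,TZ'\rangle^2$. So part 2 bounds its operator norm. ∎

The treatment of the processes in the next lemma follows Wilk and Holzmann (2026, Section S2).

**Lemma S2 (Linearization).** *Under Assumption 1, if $\log p\lesssim\log n$ and $\|e\|_\infty=o_{\mathbb P}(n^{-1/2})$, then*

$$\max_{h\in\mathcal B_n}\big\|\sqrt n(\hat\delta_h-\delta-b_h)-G_n\big\|_\infty\xrightarrow{\mathbb P}0 .$$

*Proof.* The function in question is $(S_hG_n-G_n)+\sqrt nS_h\bar\epsilon-\sqrt nS_he$. By (W1), the first term is bounded by a multiple of the modulus of continuity of $G_n$ at $1/\log n$. This is $o_{\mathbb P}(1)$ by tightness. The last term is bounded by $C\sqrt n\|e\|_\infty$.

For fixed $t$ and $h$, the middle term is sub-Gaussian with variance proxy $C/(ph)\le C/(\log n)^2$. Its maximum over $h\in\mathcal B_n$ and $t\in p^{-2}\mathbb Z\cap[0,1]$ is therefore $O_{\mathbb P}((\log n)^{-1/2})$. Its Lipschitz constant in $t$ is at most $Cp\max_j|\sqrt n\bar\epsilon_j|=O_{\mathbb P}(p\sqrt{\log p})$, so the bound extends to all $t$. ∎

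### S2.2 Proof of Proposition 1

Let $\pi_D$ be the monic orthogonal polynomial of degree $r+1$ for the weight $\mathcal K\mathbb 1_D$. Since $\int L_D\pi_D=0$ and $L_D$ reproduces polynomials of degree at most $r$, we have $\int x^{r+1}L_D(x)\,dx=-\pi_D(0)$. For $\delta\in C^{r+1}$, Taylor's theorem and (W2) give

$$h^{-r-1}b_h(t)=-\pi_D(0)\,\frac{\delta^{(r+1)}(t)}{(r+1)!}+o(1)\qquad\text{uniformly in }t. \tag{S.3}$$

The value $\pi_D(0)$ is continuous in the endpoints of $D$. The zeros of $\pi_D$ are simple and interior to $D$, so $\pi_D(0)\ne0$ for $D=[0,1]$ and $D=[-1,0]$. For $D=[-1,1]$ the polynomial has the parity of $r+1$, so $\pi_D(0)=0$ if and only if $r$ is even. Case 1 follows.

In case 2, (S.3) gives the first part of (2), with profiles supported in $[0,1]$ and $[-1,0]$ that are not both zero. At inner design points, (W3) gives $b_h(t_i)=O(h^{r+2})$. These points contribute $O(h^{2a+2})$ to $\|b_h\|^2$. Riemann sums over the two boundary strips give the second part of (2).

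In cases 3 and 4,

$$|b_h(t)|\le Ch^a\big(1+|t-z|/h\big)^{a-r-1}. \tag{S.4}$$

Indeed, the smooth part of $\delta$ contributes $O(h^{r+1})$. For $f$, use $|f(x)|\le C|x|^a$ if $|t-z|\le2h$, and Taylor's theorem otherwise.

By homogeneity and (W2), $h^{-a}b_h(z+hx)\to\phi(x):=(L*f-f)(x)$ locally uniformly. Suppose that $\phi=0$. Convolution with $L$ maps $C^k$ into $C^{k+1}$, so $f=L*f$ would be infinitely differentiable. A smooth positively homogeneous function is a polynomial, which is excluded. Thus $\phi\neq0$ and $\|b_h\|_\infty\asymp h^a$.

In case 3 the envelope $(1+|x|)^{a-r-1}$ is square integrable, and (2) follows. In case 4, (S.4) gives $\|b_h\|^2\le Ch^{2r+2}$. The matching lower bound follows from (S.3) on an interval away from $z$ on which $\delta^{(r+1)}\ne0$. ∎

### S2.3 Proof of Proposition 2

Put $V(h)=h^{2H}/n+1/(nph)$. Then $V\le2/n$ and $V/\rho\le\min\{1,2/(nh^{2s})\}$. Distinguishing $h\le n^{-1/(4s)}$ from $h>n^{-1/(4s)}$, we obtain

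$$(h^{\gamma/2}+n^{-1})\,V(h)\rho(h)\le Cn^{-c}\rho(h)^2. \tag{S.5}$$

Recall that $|\mathcal B_n|=n^{o(1)}$. By Chebyshev's inequality and a union bound, any centered term whose variance is at most a multiple of the left side of (S.5) is $o_{\mathbb P}(\rho(h))$, uniformly over $\mathcal B_n$.

*Decomposition.* Write $R_i=g+W_i$, where $g=\delta-\bar Z^{[d]}-e$ and $W_i=Z^{[s]}_i+\epsilon_i$. For $A\in\{S,S^\top S\}$ define a bilinear form in the pairs $(Z,\epsilon)$ and $(Z',\epsilon')$ by

$$Q_A(W,W')=\langle\epsilon,A\epsilon'\rangle-\langle Z,(I-A)Z'\rangle-\langle Z,(I-A)\epsilon'\rangle-\langle\epsilon,(I-A)Z'\rangle .$$

It differs from $\langle W,AW'\rangle$ by a term that does not depend on $h$. Since the folds have equal size, both $\bar W_k$ and $\bar W_{-k}$ average to $\bar W$ over $k$. Expanding $\|Tg+\bar W_k-S\bar W_{-k}\|^2$ therefore gives

$$\mathrm{CV}(h)=\mathrm{CV}_0+\|Tg\|^2+2\langle Tg,T\bar W\rangle+\mathcal Q, \tag{S.6}$$

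$$\mathcal Q=\frac1K\sum_k\big\{Q_{S^\top S}(\bar W_{-k},\bar W_{-k})-2Q_S(\bar W_k,\bar W_{-k})\big\}.$$

*The term $\mathcal Q$.* For independent copies $W,W'$ we claim that

$$\mathbb EQ_A(W,W')^2\le Ch^\gamma(nV)^2,\qquad \mathbb EQ_{S^\top S}(W,W)^2\le C(nV)^2. \tag{S.7}$$

Note that $I-S^\top S=T+T^\top-T^\top T$. The terms involving only the processes are thus covered by Lemma S1, parts 1 and 2.

By parts 1 and 3, each mixed term has second moment at most $C(h^{2H}+h)/p$. Since $(nV)^2\ge h^{2H-1}/p$, this is at most $C(h+h^{2\gamma})(nV)^2$.

Finally, $\mathbb E\langle\epsilon,A\epsilon'\rangle^2=\sigma_\epsilon^4p^{-2}\operatorname{tr}A^\top A\le Ch/(ph)^2$, and $\mathbb E\|S\epsilon\|^4\le C/(ph)^2$. This proves (S.7).

By bilinearity,

$$\mathcal Q=\frac K{(K-1)n^2}\sum_iQ_{S^\top S}(W_i,W_i)+\sum_{i\ne i'}\big(c_{ii'}Q_{S^\top S}+c'_{ii'}Q_S\big)(W_i,W_{i'}),$$

with $|c_{ii'}|,|c'_{ii'}|\le4/n^2$ for every $K$. The terms of the second sum are centered, and uncorrelated for different unordered pairs. By (S.7), $\operatorname{Var}\mathcal Q\le C(n^{-1}+h^\gamma)V^2$. Computing the mean from (S.1) and Lemma S1, part 4, we obtain, uniformly over $\mathcal B_n$,

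$$\mathcal Q=\frac\nu{nph}-\vartheta v_H\bar\varsigma^{[s]}\frac{h^{2H}}n+o_{\mathbb P}(\rho(h)).$$

*The term $\|Tg\|^2$.* We have $-Tg=b_h+T\bar Z^{[d]}+Te$. By Lemma S1 and $n\lesssim m$,

$$\operatorname{Var}\|T\bar Z^{[d]}\|^2\le C(n^{-1}+h^\gamma)V^2,\qquad \mathbb E\langle b_h,T\bar Z^{[d]}\rangle^2\le Ch^{\gamma/2}V\|b_h\|^2 .$$

Both are covered by (S.5). Further, $\|Te\|^2\le C\|e\|^2=o_{\mathbb P}(\rho_n)$. Using Lemma S1, part 4, and the Cauchy–Schwarz inequality for the cross term with $Te$, we obtain, uniformly over $\mathcal B_n$,

$$\|Tg\|^2=\|b_h\|^2+\lambda u_H\bar\varsigma^{[d]}\frac{h^{2H}}n+o_{\mathbb P}(\rho(h)+\rho_n).$$

*The cross term.* With probability tending to one, $\|Tg\|^2\le C(\rho(h)+\rho_n)$ for all $h\in\mathcal B_n$. This event depends only on the dense sample. Given that sample, $\langle Tg,T\bar W\rangle$ is centered. By Lemma S1, part 5, its conditional variance is at most

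$$Cn^{-1}\big(h^{2H+\gamma/2}+1/p\big)\|Tg\|^2\le Ch^{\gamma/2}V\|Tg\|^2 .$$

By (S.5) and a conditional union bound, the cross term is $o_{\mathbb P}(\rho(h)+\rho_n)$ uniformly. Inserting the three estimates into (S.6) completes the proof. ∎

### S2.4 Proof of Theorem 3

**Lemma S3 (Order of the selected bandwidth).** *Under Assumptions 1–3, $\hat h=O_{\mathbb P}(h_n)$. If $\kappa\ne0$ or $h_Z=O(h_\epsilon)$, then also $h_n=O_{\mathbb P}(\hat h)$.*

*Proof.* By Assumption 2, $h_n\le n^{-c}$ and $ph_n\ge n^c$. So for each fixed $x>0$ the grid contains a point $(x+o(1))h_n$. Choose $\varepsilon_n\to0$ such that the maximum in Proposition 2 is at most $\varepsilon_n$ with probability tending to one, and work on this event. Put $\hat x=\hat h/h_n$.

Let $\kappa<0$. Then $\Psi\asymp\rho$ on $\mathcal B_n$, and comparison with a grid point near $h_n$ gives $\rho(\hat h)\le C\rho_n$. At $h_n$, the term $1/(nph)$ equals the larger of the other two terms of $\rho$. Hence $\rho(xh_n)\ge\frac13\rho_n\max(1/x,x^{2H})$ for all $x>0$, and $c\le\hat x\le C$.

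Let $\kappa\ge0$. Put

$$\theta_n=(h_Z/h_n)^{2s-2H},\qquad \theta_n'=(h_\epsilon/h_n)^{2s+1},\qquad \Lambda(x)=h_n^{-2s}\big(\mathrm{CV}(xh_n)-\mathrm{CV}_0\big).$$

Then $\max(\theta_n,\theta_n')=1$ and $\rho_n\le3h_n^{2s}$. For large $n$, Proposition 2 gives

$$\Lambda(\hat x)\ge c\hat x^{2s}-(\kappa+1)\hat x^{2H}+\frac{\nu\theta_n'}{2\hat x}-3\varepsilon_n. \tag{S.8}$$

By minimality, for each fixed $x>0$,

$$\Lambda(\hat x)\le Cx^{2s}-\kappa\theta_nx^{2H}+\frac{\nu\theta_n'}x+o(1). \tag{S.9}$$

Taking $x=1$ shows that $\Lambda(\hat x)\le C$. Since $s>H$, (S.8) gives $\hat x\le C$. It also gives $\hat x\ge c$ along any subsequence on which $\theta_n'$ is bounded away from zero.

It remains to consider subsequences with $\theta_n'\to0$. Along these, $\theta_n=1$ eventually and $h_Z/h_\epsilon\to\infty$, so $\kappa>0$ by hypothesis. For a small fixed $x$, (S.9) gives $\Lambda(\hat x)\le-c$. Then (S.8) forces $(\kappa+1)\hat x^{2H}\ge c/2$. ∎

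*Proof of Theorem 3.* By Lemma S2,

$$\sqrt n(\hat\delta_{\hat h}-\delta)=G_n+f_n+o_{\mathbb P}(1),\qquad f_n=\sqrt n\,b_{\hat h}. \tag{S.10}$$

Further,

$$nh_\epsilon^{2a}=\Big(\frac{n^{(1+2\chi)/(2a)}}p\Big)^{\frac{2a}{2s+1}},\qquad nh_Z^{2a}=n^{\frac{\chi-H}{s-H}},\qquad nh_\circ^{2a}=\Big(\frac{n^{(1+2H)/(2a)}}p\Big)^{\frac{2a}{2H+1}}. \tag{S.11}$$

These identities show that the condition $nh_n^{2a}\to0$ takes the forms listed in cases 1–3. If it holds, then $\|f_n\|_\infty=o_{\mathbb P}(1)$ by Lemma S3, and (3) follows.

Otherwise, pass to a subsequence along which $nh_n^{2a}$ has a limit in $(0,\infty]$. If $\kappa=0$, then $H>\chi$ by hypothesis, and (S.11) shows $h_Z=o(h_\epsilon)$ along this subsequence. In every case, Lemma S3 gives $\hat h\asymp h_n$ in probability.

If the limit is infinite, then $\|f_n\|_\infty\to\infty$ in probability. By (S.10), this rules out tightness and proves the divergence claim.

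If the limit is finite, then $\chi>0$, since for $\chi=0$ the condition of case 1 is implied by Assumption 2. Hence $\|f_n\|=O_{\mathbb P}(h_n^\chi)\to0$, while $\|f_n\|_\infty$ is bounded away from zero in probability. Suppose the left side of (S.10) were tight. Then $f_n$ would be tight as well. Riemann sums converge uniformly on compact subsets of $C[0,1]$, so every weak limit of $f_n$ would have $L_2$-norm zero, and would therefore vanish. This contradicts the lower bound on $\|f_n\|_\infty$. ∎

### S2.5 Proof of Theorem 5

By (S.11), $h_n\asymp n^{-1/(2a)}$, and hence $\rho_n\asymp n^{-1-1/(2a)}$. If $\kappa=0$, then $\zeta>0$ and $h_Z=O(h_\epsilon)$. Thus both parts of Lemma S3 apply.

By (2), the function $n^{1+1/(2a)}\Psi(xn^{-1/(2a)})$ converges to (5) locally uniformly on $(0,\infty)$. The limit is strictly convex and attains its minimum in $(0,\infty)$. Proposition 2 and Lemma S3 now give $n^{1/(2a)}\hat h\to x_*$ in probability. Then (6) follows from (S.10) and (2).

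Suppose that $g_n\to g$ in $C[0,1]$ and $h\to0$. Since the profiles are continuous and vanish at infinity,

$$\sup_t\frac{\big|g_n(t)+x_*^a\sum_j\phi_j((t-z_j)/h)\big|}{\sigma(t)}\longrightarrow\max\Big\{\|g/\sigma\|_\infty,\ \max_j\sup_x\frac{|g(z_j)+x_*^a\phi_j(x)|}{\sigma(z_j)}\Big\}.$$

By the extended continuous mapping theorem, $\sqrt n\|(\hat\delta_{\hat h}-\delta)/\sigma\|_\infty\xrightarrow{D}M$. The first term in $M$ has no atoms. Each of the others equals $q$ for at most two values of $G(z_j)$. So $\mathbb P(M=q)=0$, and the coverage converges to $\mathbb P(M\le q)$.

For the strict inequality, choose $j$ and $x$ with $d=x_*^a\phi_j(x)/\sigma(z_j)\ne0$. By symmetry we may assume $d>0$. Put $\xi=G(z_j)/\sigma(z_j)$ and write

$$G(t)/\sigma(t)=\xi\operatorname{Corr}(G(t),G(z_j))+G'(t),$$

where $G'$ is centered Gaussian and independent of $\xi$. Let $0<\varepsilon<\min(d,q)/2$. A centered Gaussian element of $C[0,1]$ gives positive probability to every ball around zero. Hence the event

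$$\{q-2\varepsilon<\xi<q-\varepsilon,\ \|G'\|_\infty<\varepsilon\}$$

has positive probability. On this event, $\|G/\sigma\|_\infty<q<\xi+d\le M$. Since $M\ge\|G/\sigma\|_\infty$ always, $\mathbb P(M\le q)<1-\tau$. ∎

### S2.6 Proof of Theorem 8

Put $N_{k,n}=\sqrt n(\bar Z^{[s]}_k-\bar Z^{[s]}_{-k})$ and $N^{(n)}=(N_{k,n})_{k\le K}$. The central limit theorem, applied to each fold, gives $(N^{(n)},G_n)\xrightarrow{D}(N,G)$. The limits are independent, because contrasts of i.i.d. Gaussian elements are independent of their mean.

*Convergence.* The bounds in the proof of Lemma S2, applied to the training folds, give

$$\sqrt n\big(\bar R_k-S\bar R_{-k}\big)=N_{k,n}+\sqrt n\,\bar\epsilon_k-\sqrt n\,b_h+o_{\mathbb P}(1),$$

uniformly over the design points and over $\mathcal B_n$. Here $\bar\epsilon_k$ is the average error vector in fold $k$. We have $n\|\bar\epsilon_k\|^2\to K\sigma_\epsilon^2$ in probability. By independence, the inner products of $\sqrt n\bar\epsilon_k$ with $N_{k,n}$ and with $\psi$ are $O_{\mathbb P}(p^{-1/2})$.

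Put $y_h=\sqrt n\,h^a$. By (S.3), $\|\sqrt nb_h-y_h\psi\|=o(y_h)$. Replacing Riemann sums by integrals, as tightness permits, we get

$$\max_{h\in\mathcal B_n}\frac{|\sqrt n\,\mathrm{CV}_1(h)-F(y_h;N^{(n)})|}{1+y_h}\xrightarrow{\mathbb P}0 .$$

The function $F$ is strictly convex in $y$, grows linearly, and is Lipschitz in $N$ uniformly in $y$. By Assumption 2, the points $y_h$ become dense in $[0,\infty)$. Therefore $y_{\hat h_1}$ is tight, and $(y_{\hat h_1},G_n)\xrightarrow{D}(y_*,G)$. Lemma S2 and (S.3) then give the convergence in $C[\varepsilon,1-\varepsilon]$.

*The law of $y_*$.* Let $\xi=\int X_1\psi$ and write $X_1=\xi\varphi+X_1'$, where $\varphi$ is deterministic with $\int\varphi\psi=1$ and $X_1'$ is independent of $\xi$. Condition on $X_1',X_2,\dots,X_K$. For each fixed $y$, the derivative

$$\partial_yF(y;N)=-\frac1K\sum_k\frac{\int(N_k-y\psi)\psi}{\big(\|N_k-y\psi\|_2^2+K\sigma_\epsilon^2\big)^{1/2}}$$

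is real-analytic in $\xi$. As $\xi\to-\infty$, the function $N_1$ diverges in the direction $-\varphi$, and the other $N_k$ diverge in the direction $\varphi$. The derivative therefore tends to $-(K-2)/(K\|\varphi\|_2)<0$.

This has two consequences. First, $\mathbb P(y_*>y)>0$ for every $y$. Second, the analytic function is not identically zero, so $\partial_yF(0;N)\ne0$ almost surely. Since $\partial_yF(0;N)$ is odd in $N$ and the law of $N$ is symmetric,

$$\mathbb P(y_*>0)=\mathbb P\big(\partial_yF(0;N)<0\big)=1/2 .$$

*Coverage.* Let $\Pi(y)=\mathbb P(\|(G+y\psi)/\sigma\|_\infty\le q)$. Apply the portmanteau theorem on $[\varepsilon,1-\varepsilon]$ and let $\varepsilon\downarrow0$. This bounds the upper limit of the coverage by $\mathbb E\,\Pi(y_*)$.

By the inequality of Anderson (1955), a shift cannot increase the centered Gaussian measure of a closed symmetric convex set. Thus $\Pi(y)\le\Pi(0)=1-\tau$ for all $y$. Since $\Pi(y)\to0$ as $y\to\infty$ and $y_*$ has unbounded support, $\mathbb E\,\Pi(y_*)<1-\tau$. ∎
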